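\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{A short proof of the convergence of minimum weighted norm interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of W.~Li: the interpolants of fixed data that minimize a weighted coefficient norm converge in $L^q$ as the number of basis functions tends to infinity. The proof compares the $p$-th interpolant with the $p$-th partial sum of the limit and applies the Pythagorean theorem once. It uses no formula for the interpolants, no kernel matrices, no spectral theory, and no compactness. It gives convergence in the weighted norm itself, works under weaker hypotheses, and recovers the rates of the original argument.
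\end{abstract}

{\bf AMS Math Classification:} 41A05, 41A29, 41A65, 46E22

\section{Introduction}

\subsection{Motivation}

A model with many more parameters than data points can fit the data in many ways, and its accuracy depends on which fit is chosen. In the double descent experiments of \cite{belkin}, the test error of a minimum norm fit falls as parameters are added beyond the interpolation threshold, and then levels off. It is natural to ask whether the fitted functions themselves settle down.

Li \cite[Theorem 3.1]{li} proved that they do when the fit minimizes a weighted $\ell^2$ norm of the coefficients in an orthonormal system. This is the central result of that paper. It holds for arbitrary data, and it reduces the limiting generalization error to the well-studied error of kernel interpolation. The purpose of this note is to prove it as simply as we can.

\subsection{Contributions}

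Let $f_p$ be the interpolant of least weighted norm built from the first $p$ basis functions, and let $f_\infty$ be the one built from all of them. An interpolant has least norm when it is orthogonal to every admissible function that vanishes at the sampling points. This property survives truncation, so the $p$-th partial sum of $f_\infty$ is itself a minimum norm interpolant, for slightly wrong data. Its distance to $f_p$ is therefore at most the norm of any correction that repairs the data. One fixed set of cardinal functions supplies such corrections for all $p$, and they tend to zero.

Written out, this is the single paragraph of Appendix \ref{app:main}. The only preparation is the projection theorem and an elementary bound of the $L^q$ norms by the weighted norm. We obtain Li's theorem for the full range of $q$, together with convergence in the stronger weighted norm.

We then identify the limit as a kernel interpolant, derive rates, and remove most of the hypotheses. None of these supplements is used to prove convergence.

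\subsection{Related work}

The proof in \cite[Appendix A]{li} solves the minimization problems explicitly. It writes $f_p$ in terms of the inverse of a truncated kernel matrix $\bfK_p$. It identifies $f_\infty$ as a kernel interpolant using a compactness result of Sun \cite{sun}, the spectral theorem, and reproducing kernel theory. It then estimates the perturbation of the inverse matrices, bounds $\bfK_p^{-1}$ by Weyl's inequality, and estimates the kernel sections and their tails in $L^q$. That proof can be shortened by giving up rates and quoting the continuity of matrix inversion. Even then it needs the formulas for $f_p$ and $f_\infty$, the invertibility of the matrices, and the convergence of the kernel sections. Our proof has none of these steps.

The problem is also an instance of the projected least squares method for operator equations, reviewed by Kindermann \cite{kindermann}. That method can diverge when there are infinitely many constraints, so density of the trial spaces alone does not explain the theorem. Convergence in the weighted norm can be deduced from the general theory in two ways. One can use the criterion $\limsup\|f_p\|\leq\|f_\infty\|$ of Groetsch and Neubauer \cite{gn} (see \cite[Theorem 5]{kindermann} for the history of its proof) and verify it with Yamabe's theorem \cite{yamabe} on simultaneous approximation and interpolation. Or one can verify the uniform bound on pseudo-inverses required by \cite[Theorem 15]{kindermann}. In our proof, one directly proved inequality replaces both the criterion and its verification. The closest earlier estimate that we know is \cite[Lemma 14]{kindermann}, whose proof splits the error into an approximation term and a pseudo-inverse applied to the data of the tail. Our inequality \eqref{eq:main} amounts to an explicit bound for the second term.

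The two ideas that we combine are classical. Repairing an approximant with fixed cardinal functions is the usual proof of Walsh's theorem on simultaneous approximation and interpolation \cite{walsh}. Li also repairs a partial sum, with a correction built from $\bfK_p^{-1}$, to prove a different result \cite[Theorem 3.4]{li}. The orthogonality is of the Galerkin type familiar from C\'ea's lemma \cite{cea}, and it is implicit in \cite[Lemma 8]{kindermann}. Our contribution is the reduction of Li's theorem to these two observations.

Similar truncation problems have since been studied for Fourier series with Hermite--Birkhoff constraints by Venn and Ruuth \cite{vr}, and for polynomials in the Hardy space by Wein and Wojtowytsch \cite{ww}, who use weak compactness.

\subsection{Organization}

Section \ref{sec:setting} recalls the setting of \cite{li}, and Section \ref{sec:results} states the results. The proofs are in Appendix \ref{app}. The main theorem needs only Appendices \ref{app:prep} and \ref{app:main}.

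\section{Notation and assumptions}
\label{sec:setting}

\subsection{Notation}

Scalars are real. Let $\Phi=\{\varphi_k\}_{k\geq1}$ be an orthonormal sequence in $L^2_\mu(\Omega)$, and let $\omega=\{\omega_k\}_{k\geq 1}$ be a positive sequence. We write
\[
\widehat f_k:=\int_\Omega f\varphi_k\,d\mu,\qquad
S_pf:=\sum_{k=1}^p\widehat f_k\varphi_k,\qquad
\ip{f}{g}:=\sum_{k=1}^\infty\omega_k\widehat f_k\widehat g_k .
\]
A norm without a subscript is always the weighted norm $\|f\|:=\ip{f}{f}^{1/2}$. The space $H$ consists of those $f$ in the $L^2_\mu(\Omega)$ closure of $\spn\Phi$ with $\|f\|<\infty$. We put $V_p:=\spn\{\varphi_1,\dots,\varphi_p\}$ and $V_\infty:=H$.

\subsection{Main assumptions}

The following assumptions are those of \cite{li}. They are in force everywhere except in Proposition \ref{prop:weak}.

\begin{definition}[Metric measure space]
The domain $\Omega$ is a metric space, and $\mu$ is a Borel measure that is positive on non-empty open sets. Moreover, $\Omega$ is the union of an increasing sequence of compact sets of finite measure.
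\end{definition}

\begin{definition}[Compatibility]
We call $\Phi$ and $\omega$ \emph{compatible} if every $\varphi_k$ is continuous, $\omega_k\to\infty$, and the series
\[
K(x,x'):=\sum_{k=1}^\infty\omega_k^{-1}\varphi_k(x)\varphi_k(x')
\]
converges absolutely and uniformly to a bounded continuous function in $L^2_{\mu\times\mu}(\Omega\times\Omega)$.
\end{definition}

\begin{definition}[Sampling]
A set $X=\{x_1,\dots,x_n\}\subseteq\Omega$ is a \emph{sampling set} for $\Phi$ if, for some finite $p$, restriction to $X$ maps $V_p$ onto $\R^n$. The least such $p$ is denoted by $p_X$.
\end{definition}

Compatibility implies that
\begin{equation}
\label{eq:constants}
C_K:=\sup_{x\in\Omega}\sum_{k=1}^\infty\omega_k^{-1}\varphi_k(x)^2<\infty
\qquad\text{and}\qquad
C_\omega:=\sup_{k\geq1}\omega_k^{-1}<\infty .
\end{equation}
The sampling assumption lets us fix \emph{cardinal functions} $\ell_1,\dots,\ell_n\in V_{p_X}$ with $\ell_j(x_i)=\delta_{ij}$. Any choice will do, and we set $\Lambda:=\sum_{j=1}^n\|\ell_j\|$.

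For data $y\in\R^n$ and $p_X\leq p\leq\infty$, the \emph{minimum weighted norm interpolant} is
\[
f_p:=\argmin\big\{\|f\|\colon f\in V_p,\ f(x_j)=y_j\text{ for }1\leq j\leq n\big\}.
\]
Elements of $H$ are evaluated through their continuous representatives. We check in Appendix \ref{app:prep} that these representatives and the minimizers exist and are unique.

\section{Minimum norm and kernel interpolation}
\label{sec:results}

\subsection{Convergence of the interpolants}

The $L^q$ assertions of the next theorem are exactly \cite[Theorem 3.1]{li}. The proof is in Appendix \ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $\Phi$ and $\omega$ be compatible, let $X$ be a sampling set for $\Phi$, and let $y\in\R^n$. For $p_X\leq p<\infty$,
\begin{equation}
\label{eq:main}
\|f_p-S_pf_\infty\|\leq\Lambda\max_{1\leq j\leq n}\big|y_j-S_pf_\infty(x_j)\big| .
\end{equation}
As $p\to\infty$, we have $f_p\to f_\infty$ in $H$, uniformly on $\Omega$, and in $L^q_\mu(\Omega)$ for all $2\leq q\leq\infty$. When $\mu(\Omega)<\infty$, the range extends to $1\leq q\leq\infty$.
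\end{theorem}

The generalization error for a target $f$ is $E_q(f,g):=\|f-g\|_{L^q_\mu(\Omega)}$. The triangle inequality now gives \cite[Corollary 3.2]{li}.

\begin{corollary}
For every $q$ covered by Theorem \ref{thm:main} and every $f\in L^q_\mu(\Omega)$, the errors $E_q(f,f_p)$ tend to $E_q(f,f_\infty)$.
\end{corollary}

\subsection{The limit as a kernel interpolant}

In \cite{li}, the identification of $f_\infty$ is a step toward convergence. Here it is an independent and standard fact. For completeness, Appendix \ref{app:kernel} gives a proof that avoids integral operators.

\begin{proposition}
\label{prop:kernel}
In the setting of Theorem \ref{thm:main}, $K$ is the reproducing kernel of $H$, the matrix $\bfK:=(K(x_i,x_j))_{i,j=1}^n$ is invertible, and $f_\infty=\sum_{j=1}^nb_jK(\cdot,x_j)$ with $b:=\bfK^{-1}y$.
\end{proposition}

\subsection{Near optimality and rates}

Inequality \eqref{eq:main} also measures the speed of convergence. Put
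\[
\alpha_p:=\sup_{x\in\Omega}\sum_{k>p}\omega_k^{-1}\varphi_k(x)^2,\qquad
\beta_p:=\sup_{k>p}\omega_k^{-1},\qquad
\delta_p:=\min_{g\in V_p}\|f_\infty-g\| .
\]
All three quantities tend to zero. The following bounds are derived in Appendix \ref{app:rates}.

\begin{corollary}
\label{cor:rates}
In the setting of Theorem \ref{thm:main}, for $p_X\leq p<\infty$ and $2\leq q\leq\infty$,
\begin{gather}
\delta_p\leq\|f_p-f_\infty\|\leq(1+\Lambda^2\alpha_p)^{1/2}\,\delta_p,\label{eq:optimal}\\
\|f_p-f_\infty\|_{L^q_\mu(\Omega)}\leq\|b\|_{\ell^1}\Big(\alpha_p^{1-1/q}\beta_p^{1/q}+C_K^{1/2-1/q}C_\omega^{1/q}\Lambda\,\alpha_p\Big).\label{eq:rate}
\end{gather}
\end{corollary}

By \eqref{eq:optimal}, $f_p$ is asymptotically as close to $f_\infty$ as any element of $V_p$ can be. The powers of $\alpha_p$ and $\beta_p$ in \eqref{eq:rate} are those obtained in \cite[Appendix A.3]{li}.

\subsection{Weaker assumptions}

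The argument needs neither a topology on $\Omega$ nor uniform convergence of the kernel series, and the sampling assumption can be dropped too. The small changes required are given in Appendix \ref{app:weak}.

\begin{proposition}
\label{prop:weak}
Let $(\Omega,\mu)$ be any measure space, let $\Phi$ be an orthonormal sequence of everywhere defined functions, and let $\omega$ be a positive sequence satisfying \eqref{eq:constants}. Evaluate $f\in H$ through the series $\sum_k\widehat f_k\varphi_k$. If $X$ is finite and some element of $H$ interpolates $(X,y)$, then $f_p$ exists for all large $p$ and converges to $f_\infty$ in every sense listed in Theorem \ref{thm:main}.
\end{proposition}

\appendix

\section{Proofs for Section \ref{sec:results}}
\label{app}

\subsection{Preparation}
\label{app:prep}

\begin{lemma}
\label{lem:embed}
The map $f\mapsto(\omega_k^{1/2}\widehat f_k)_{k\geq1}$ is an isometry of $H$ onto $\ell^2$. Each $f\in H$ has a unique continuous representative, and $S_pf$ converges to it in $H$ and uniformly. Moreover, $\sup_\Omega|f|\leq C_K^{1/2}\|f\|$ and
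\[
\|f\|_{L^q_\mu(\Omega)}\leq
\begin{cases}
C_K^{1/2-1/q}C_\omega^{1/q}\,\|f\|&\text{if }2\leq q\leq\infty,\\[2pt]
C_K^{1/2}\mu(\Omega)^{1/q}\,\|f\|&\text{if }1\leq q<2\text{ and }\mu(\Omega)<\infty.
\end{cases}
\]
\end{lemma}

\begin{proof}
For finite sums, Cauchy--Schwarz and orthonormality give
\[
\sup_\Omega\Big|\sum a_k\varphi_k\Big|^2\leq C_K\sum\omega_ka_k^2,\qquad
\int_\Omega\Big|\sum a_k\varphi_k\Big|^2d\mu=\sum a_k^2\leq C_\omega\sum\omega_ka_k^2 .
\]
So if $\sum_{k\geq1}\omega_ka_k^2<\infty$, the series $\sum_{k\geq1}a_k\varphi_k$ is Cauchy both uniformly and in $L^2_\mu(\Omega)$. Its sum is continuous, has coefficients $a_k$, and obeys the same two bounds. An element of $H$ is determined by its coefficients, which gives the isometry and the convergence of $S_pf$. The continuous representative is unique because non-empty open sets have positive measure. For $2\leq q<\infty$, integrate $|f|^q\leq(\sup|f|)^{q-2}|f|^2$. For $q<2$, integrate $|f|^q\leq(\sup|f|)^q$.
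\end{proof}

Recall the projection theorem: a translate of a closed subspace $N$ of a Hilbert space has exactly one element of least norm, and that element is orthogonal to $N$. By the lemma, $H$ is a Hilbert space on which point evaluations are continuous. For $p_X\leq p\leq\infty$, the interpolants in $V_p$ form the translate by $\sum_jy_j\ell_j$ of the closed subspace $\{u\in V_p\colon u|_X=0\}$. Hence $f_p$ exists and is unique, and
\begin{equation}
\label{eq:orth}
\ip{f_p}{u}=0\quad\text{for every }u\in V_p\text{ that vanishes on }X.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
For $p_X\leq p<\infty$, put
\[
s_p:=S_pf_\infty,\qquad c_p:=\sum_{j=1}^n\big(y_j-s_p(x_j)\big)\ell_j .
\]
Both $s_p+c_p$ and $f_p$ are interpolants in $V_p$, so $u:=s_p+c_p-f_p$ lies in $V_p$ and vanishes on $X$. By \eqref{eq:orth} for $p$ and for $\infty$, it is orthogonal to $f_p$ and to $f_\infty$. Since $\widehat u_k=0$ for $k>p$, we also have $\ip{s_p}{u}=\ip{f_\infty}{u}=0$. Thus $c_p=(f_p-s_p)+u$ is an orthogonal sum, and
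\[
\|f_p-s_p\|\leq\|c_p\|\leq\Lambda\max_{1\leq j\leq n}|y_j-s_p(x_j)| .
\]
This is \eqref{eq:main}. The right side tends to zero because $s_p(x_j)\to f_\infty(x_j)=y_j$. As $s_p\to f_\infty$ in $H$, it follows that $f_p\to f_\infty$ in $H$. Lemma \ref{lem:embed}, applied to $f_p-f_\infty$, gives the uniform and $L^q$ convergence.
\end{proof}

\subsection{Proof of Proposition \ref{prop:kernel}}
\label{app:kernel}

\begin{proof}
Fix $x\in\Omega$. The numbers $a_k:=\omega_k^{-1}\varphi_k(x)$ satisfy $\sum_k\omega_ka_k^2\leq C_K$. By Lemma \ref{lem:embed}, $K(\cdot,x)=\sum_ka_k\varphi_k$ belongs to $H$, and for every $f\in H$,
\[
\ip{f}{K(\cdot,x)}=\sum_{k=1}^\infty\widehat f_k\varphi_k(x)=f(x).
\]
So $K$ is the reproducing kernel. The functions in $H$ that vanish on $X$ therefore form the orthogonal complement of the finite dimensional space $W:=\spn\{K(\cdot,x_j)\}_{j=1}^n$. By \eqref{eq:orth}, $f_\infty\in W^{\perp\perp}=W$. Write $f_\infty=\sum_jb_jK(\cdot,x_j)$ and evaluate on $X$ to get $\bfK b=y$. Since $y$ was arbitrary, the square matrix $\bfK$ is surjective, hence invertible.
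\end{proof}

\subsection{Proof of Corollary \ref{cor:rates}}
\label{app:rates}

\begin{proof}
The tail $t:=f_\infty-S_pf_\infty$ is orthogonal to $V_p$, so $\|t\|=\delta_p$. Its first $p$ coefficients vanish, so the proof of Lemma \ref{lem:embed} applies to it with $\alpha_p,\beta_p$ in place of $C_K,C_\omega$. This gives
\[
\sup_\Omega|t|\leq\alpha_p^{1/2}\delta_p,\qquad
\|t\|_{L^q_\mu(\Omega)}\leq\alpha_p^{1/2-1/q}\beta_p^{1/q}\delta_p .
\]
Let $h:=f_p-S_pf_\infty\in V_p$. Since $y_j-S_pf_\infty(x_j)=t(x_j)$, inequality \eqref{eq:main} yields $\|h\|\leq\Lambda\alpha_p^{1/2}\delta_p$. Now $f_p-f_\infty=h-t$ is an orthogonal sum, which proves \eqref{eq:optimal}. Applying Lemma \ref{lem:embed} to $h$, we also get
\[
\|f_p-f_\infty\|_{L^q_\mu(\Omega)}\leq\Big(\alpha_p^{1/2-1/q}\beta_p^{1/q}+C_K^{1/2-1/q}C_\omega^{1/q}\Lambda\,\alpha_p^{1/2}\Big)\delta_p .
\]
Finally, $\|K(\cdot,x)-S_pK(\cdot,x)\|^2=\sum_{k>p}\omega_k^{-1}\varphi_k(x)^2\leq\alpha_p$ for each $x$. Proposition \ref{prop:kernel} then gives $\delta_p\leq\|b\|_{\ell^1}\alpha_p^{1/2}$, and \eqref{eq:rate} follows.
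\end{proof}

\subsection{Proof of Proposition \ref{prop:weak}}
\label{app:weak}

\begin{proof}
With the sum of the series in place of the continuous representative, Lemma \ref{lem:embed} uses only orthonormality and \eqref{eq:constants}. The subspaces $\{g|_X\colon g\in V_p\}$ of $\R^n$ increase with $p$, so they equal a fixed subspace $Y$ for all finite $p$ from some index $m$ on. Since $Y$ is closed, it contains $f|_X=\lim_p(S_pf)|_X$ for every $f\in H$. In particular $y\in Y$, so $f_p$ exists and satisfies \eqref{eq:orth} for $m\leq p\leq\infty$.

Choose a linear map $L\colon Y\to V_m$ with $(Lz)|_X=z$, and repeat Appendix \ref{app:main} for $p\geq m$ with $c_p:=L(y-s_p|_X)$. As before, $\|f_p-s_p\|\leq\|c_p\|$. This tends to zero because $s_p|_X\to y$ and $L$ is a fixed linear map on a finite dimensional space. The rest of the proof is unchanged.
\end{proof}

\begin{thebibliography}{10}

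\bibitem{belkin}
M.~Belkin, D.~Hsu, S.~Ma, and S.~Mandal.
Reconciling modern machine-learning practice and the classical bias--variance trade-off.
\emph{Proc. Natl. Acad. Sci. USA}, 116:15849--15854, 2019.

\bibitem{cea}
J.~C\'ea.
Approximation variationnelle des probl\`emes aux limites.
\emph{Ann. Inst. Fourier}, 14:345--444, 1964.

\bibitem{gn}
C.~W. Groetsch and A.~Neubauer.
Convergence of a general projection method for an operator equation of the first kind.
\emph{Houston J. Math.}, 14:201--208, 1988.

\bibitem{kindermann}
S.~Kindermann.
Projection methods for ill-posed problems revisited.
arXiv:1507.03364, 2015.

\bibitem{li}
W.~Li.
Generalization error of minimum weighted norm and kernel interpolation.
arXiv:2008.03365, 2020.

\bibitem{sun}
H.~Sun.
Mercer theorem for RKHS on noncompact sets.
\emph{J. Complexity}, 21:337--349, 2005.

\bibitem{vr}
D.~R. Venn and S.~J. Ruuth.
Underdetermined Fourier extensions for surface partial differential equations.
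arXiv:2401.04328, 2024.

\bibitem{walsh}
J.~L. Walsh.
\emph{Interpolation and Approximation by Rational Functions in the Complex Domain}.
Amer. Math. Soc. Colloq. Publ. 20, 1935.

\bibitem{ww}
J.~Wein and S.~Wojtowytsch.
The double descent and Runge phenomena in overparametrized polynomial interpolation.
arXiv:2609.37657, 2026.

\bibitem{yamabe}
H.~Yamabe.
On an extension of the Helly's theorem.
\emph{Osaka Math. J.}, 2:15--17, 1950.

\end{thebibliography}

\end{document}
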